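\documentclass{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Utility Guarantee for Output Perturbation with Sparsity-Inducing Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output perturbation releases an empirical risk minimizer after adding Gaussian noise to it. For generalized linear models regularized by a sparsity-inducing norm, Kumar and Deisenroth bounded the resulting excess risk in terms of the Gaussian width of the dual unit ball. Their proof invokes a uniform convergence theorem from the theory of Rademacher complexity. We give a complete proof, with explicit constants, that takes no theorem from that theory and uses no tail inequality other than Markov's. The noise is handled by the triangle inequality. The sampling error is handled by one induction on the number of data points.
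\end{abstract}

\section{Introduction}
A model trained on personal data can reveal information about the individuals who supplied it. One of the oldest remedies in differential privacy is output perturbation: solve the Empirical Risk Minimization (ERM) problem and add noise to the solution~\cite{chaudhuri2011}. The released predictor then has two sources of error, the finite sample and the noise. A utility guarantee bounds their combined effect on unseen data.

The main result of Kumar and Deisenroth~\cite[Theorem~1]{KD19} is such a guarantee for norms that induce structured sparsity. It decays as $1/\sqrt n$ in the number of data points, and the regularizer enters only through a Gaussian width. Most of the work behind it lies in a cited uniform convergence theorem~\cite{Shalev09}. Our aim is to shorten the whole argument, including that part.

{\em Contribution.} (i) We measure the effect of the noise directly on the population risk, where it takes one line. (ii) We replace the uniform convergence theorem, and the four results from which it is derived, by one induction. Its key step is an inequality between suprema that has a three-line proof without case distinctions. (iii) We compute the constant hidden in the $O(\cdot)$ notation of~\cite{KD19}. An example in the appendix shows that its dependence on the size of the parameter domain cannot be removed.

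\section{Background}
The data set $D=\{d_1,\dots,d_n\}$ consists of i.i.d.\ points $d_i=(x_i,y_i)\in\rb^p\times\rb$ from a distribution $Dist$ under which $\|x\|_2\le R_2$. The loss is that of a generalized linear model,
\[
l(\theta;d)=\ell(\theta^\top x;y),\qquad \ell(\,\cdot\,;y)\text{ is $L$-Lipschitz on $\rb$},
\]
and it has a finite mean. It need not be convex.

Let $F$ be a non-decreasing submodular function on the subsets of $\{1,\dots,p\}$, with $F(\varnothing)=0$ and positive values on singletons. Its symmetric submodular polyhedron is
\[
|P|(F)=\Big\{s\in\rb^p:\ \sum_{j\in A}|s_j|\le F(A)\text{ for all }A\Big\}.
\]
The associated sparsity-inducing norm, which is the tight convex relaxation of $F(\mathrm{Supp}(\theta))$, is the support function of this set~\cite{Bach2010}:
\begin{equation}
\Omega_\infty(\theta)=\sup_{s\in|P|(F)}s^\top\theta .
\label{eq:supp}
\end{equation}
We may take Eq.~\eqref{eq:supp} as the definition. Submodularity plays no further role.

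\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm. Given privacy parameters $\epsilon>0$ and $\delta\in(0,1)$, and $g\sim\mathcal N(0,I_p)$, we set
\[
G=G_{|P|(F)}=\E\sup_{s\in|P|(F)}s^\top g=\E\,\Omega_\infty(g),
\qquad
\kappa=\frac{\sqrt{\log(1/\delta)+\epsilon}}{\epsilon}.
\]
Thus $G$ is the Gaussian width of $|P|(F)$.

\paragraph{Problem definition.} The empirical and population risks are
\[
\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n l(\theta;d_i)+\frac\lambda n\Omega_\infty(\theta),
\qquad
J(\theta)=\E_{d\sim Dist}\,l(\theta;d)+\frac\lambda n\Omega_\infty(\theta).
\]
Let $\hat\theta$ and $\theta^*$ be their respective minimizers over the parameter domain. As in \cite[Proposition~1]{KD19}, $B$ denotes a bound on this domain. We use only that $\|\hat\theta\|,\|\theta^*\|\le B$, so minimizers over all of $\rb^p$ that obey this bound are covered too. The excess risk of a randomized output $\theta^{priv}$ is $\E[J(\theta^{priv})-J(\theta^*)]$, where $D$ is held fixed.

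\section{Related work}
\begin{definition}[Differential privacy~\cite{Dwork2014}]
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for every event $E$ and all data sets $D,D'$ that differ in one point.
\end{definition}

Output perturbation for ERM with a strongly convex regularizer was analyzed in~\cite{chaudhuri2011}. Jain and Thakurta~\cite{jain14} removed the dimension from the excess risk by observing that a generalized linear loss sees only a one-dimensional projection of the noise. Kumar and Deisenroth~\cite{KD19} added the observation that the expected norm $\Omega_\infty$ of the noise is a Gaussian width. We use both ideas. Later developments on output perturbation and private linear models include~\cite{Lowy21,Arora22}.

The only earlier proof of the theorem that we know is the one in~\cite{KD19}. It bounds the effect of the noise on the empirical risk, and transfers this bound to $J$ by Theorem~1 of~\cite{Shalev09}. The standard derivation of that theorem~\cite{BM02},~\cite[Chapter~26]{SSBD14} combines the four results in Table~\ref{table:steps}. The last of them, McDiarmid's inequality~\cite{McD89}, in turn needs Hoeffding's lemma and a martingale argument.

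\begin{table}[htb]
\centering
\small
\begin{tabular}{lll}
\toprule
Task & Standard proof & This paper\\
\midrule
Remove the mean & Ghost-sample symmetrization & Eq.~\eqref{eq:amgm}\\
Remove the loss & Contraction principle & Lemma~\ref{lemma:sup}\\
Remove the dimension & Rademacher bound for linear classes & Eq.~\eqref{eq:cosh}\\
Bound the tail & McDiarmid's inequality & Markov's inequality\\
\bottomrule
\end{tabular}
\caption{Bounding the sampling error. In this paper, the first three rows make up a single induction step.}
\label{table:steps}
\end{table}

Our steps have classical antecedents. Eq.~\eqref{eq:amgm} is a one-sample substitute for symmetrization. Lemma~\ref{lemma:sup} is the exponential case of the one-coordinate inequality in the proof of the Ledoux--Talagrand contraction principle~\cite[Theorem~4.12]{LT91}, where it is checked by cases on signs. We have not seen the proof given below elsewhere. Contraction inside an exponential moment is also used in~\cite{GRS18}. The potential $\cosh\|v\|$ comes from Pinelis~\cite{Pinelis94}, and both Eq.~\eqref{eq:cosh} and its proof by convexity are known; see, e.g.,~\cite[Appendix~C.2]{Alloc26}.

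\section{Sparse private risk minimization}
\subsection{Output perturbation}
With the parameters chosen in~\cite{KD19}, the algorithm returns
\begin{equation}
\theta^{priv}=\hat\theta+b,\qquad b\sim\mathcal N(0,\sigma^2I_p),\qquad
\lambda=\frac{LR_2\sqrt n}{G},\qquad
\sigma=\frac{LR_2\kappa}{\lambda}=\frac{G\kappa}{\sqrt n},
\label{eq:alg}
\end{equation}
where $b$ is independent of $D$.

\begin{theorem}[Utility guarantee]
\label{thm:main}
For every $\alpha\in(0,1)$, with probability at least $1-\alpha$ over $D$,
\begin{equation}
\E_b[J(\theta^{priv})-J(\theta^*)]\le\frac{LR_2}{\sqrt n}\Big(2G\kappa+6B\sqrt{\log(2/\alpha)}\Big).
\label{eq:main}
\end{equation}
That is,
\begin{equation}
\E_b[J(\theta^{priv})-J(\theta^*)]=O\bigg(\frac{LR_2\,G_{|P|(F)}\sqrt{\log(1/\delta)+\epsilon}}{\epsilon\sqrt n}\bigg),
\label{eq:bigO}
\end{equation}
with implied constant $C=2+6B\sqrt{\log(2/\alpha)}/(G\kappa)$.
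\end{theorem}

Eq.~\eqref{eq:bigO} is Theorem~1 of~\cite{KD19}. The proof there reaches the same two terms as Eq.~\eqref{eq:main}, and absorbs the second into the $O(\cdot)$ in its last line.

The proof uses two lemmas. In both, every supremum is over the unit ball $U=\{u\in\rb^p:\|u\|\le1\}$. All functions of $u$ are continuous, so the suprema are finite and measurable. A {\em contraction} is a $1$-Lipschitz function $\varphi:\rb\to\rb$ with $\varphi(0)=0$.

\begin{lemma}
\label{lemma:sup}
For continuous functions $w>0$ and $a$ on $U$, and any contraction $\varphi$,
\[
\sup we^{\varphi(a)}+\sup we^{-\varphi(a)}\le\sup we^{a}+\sup we^{-a}.
\]
\end{lemma}
\begin{proof}
Write the two terms on the right as $Me^{c}$ and $Me^{-c}$, with $M>0$ and $c\in\rb$. Then $we^{|a-c|}\le M$ on $U$. Since $\pm\varphi(a)\le|a-c|\pm\varphi(c)$, the left side is at most $2M\cosh\varphi(c)$. This is at most $2M\cosh c$, because $|\varphi(c)|\le|c|$.
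\end{proof}

We need the next lemma only for $v=0$. Allowing every $v$ is what makes the induction work, since Lemma~\ref{lemma:sup} exchanges one data point for a shift of $v$.

\begin{lemma}
\label{lemma:ind}
Let $(\varphi_i,z_i)$ be i.i.d.\ pairs, each made of a contraction and a vector with $\|z_i\|\le r$. Define
\[
h_i(u)=\varphi_i(u^\top z_i),\qquad
S_k(u)=\frac12\sum_{i=1}^k\big(\E h_i(u)-h_i(u)\big),\qquad
W_k(v)=\sup_u e^{S_k(u)+u^\top v}.
\]
Then $\E W_k(v)\le2(\cosh r)^k\cosh\|v\|$ for all $k\ge0$ and $v\in\rb^p$.
\end{lemma}
\begin{proof}
For $k=0$ we have $W_0(v)=e^{\|v\|}\le2\cosh\|v\|$. Suppose the claim holds for $k$. Put $h=h_{k+1}$, $z=z_{k+1}$ and $w(u)=e^{S_k(u)+u^\top v}$, and let $\E'$ be the expectation over pair $k+1$ alone. By convexity of the exponential, at each $u$,
\begin{equation}
e^{(\E'h-h)/2}\le\tfrac12\big(e^{\E'h}+e^{-h}\big)\le\tfrac12\big(\E'e^{h}+e^{-h}\big).
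\label{eq:amgm}
\end{equation}
Multiply by $w$, take the supremum over $u$, and apply $\E'$. This gives
\begin{align*}
\E'W_{k+1}(v)
&\le\tfrac12\E'\big[\sup we^{h}+\sup we^{-h}\big]
&&\text{(as $\sup\E'\le\E'\sup$)}\\
&\le\tfrac12\E'\big[W_k(v+z)+W_k(v-z)\big]
&&\text{(Lemma~\ref{lemma:sup} with $a=u^\top z$).}
\end{align*}
Since $z$ is independent of the first $k$ pairs, the induction hypothesis yields
\[
\E W_{k+1}(v)\le(\cosh r)^k\,\E\big[\cosh\|v+z\|+\cosh\|v-z\|\big].
\]
Now $\|v\pm z\|^2=\|v\|^2+\|z\|^2\pm2v^\top z$, and $t\mapsto\cosh\sqrt t=\sum_j t^j/(2j)!$ is convex on $[0,\infty)$. For fixed $\|v\|$ and $\|z\|$, the bracket is therefore an even convex function of $v^\top z$, and it is largest at $v^\top z=\|v\|\|z\|$. Hence
\begin{equation}
\cosh\|v+z\|+\cosh\|v-z\|\le2\cosh\|v\|\cosh\|z\|\le2\cosh\|v\|\cosh r,
\label{eq:cosh}
\end{equation}
which completes the induction.
\end{proof}

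\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The noise.} We have $\E_b|b^\top x|\le\sigma\|x\|$ and $\E_b\Omega_\infty(b)=\sigma G$. The Lipschitz property and the triangle inequality give, for every $D$,
\begin{equation}
\E_bJ(\hat\theta+b)-J(\hat\theta)
\le L\,\E_{b,x}|b^\top x|+\frac\lambda n\E_b\Omega_\infty(b)
\le\sigma LR_2\Big(1+\frac1{\sqrt n}\Big)
\le\frac{2LR_2G\kappa}{\sqrt n}.
\label{eq:noise}
\end{equation}

{\em The sample.} Let $r=\sqrt{2\log(2/\alpha)/n}$, and set
\[
z_i=\frac{r\,x_i}{R_2},\qquad
h_i(u)=\frac{r}{2BLR_2}\big(l(\theta^*+2Bu;d_i)-l(\theta^*;d_i)\big).
\]
Then $\|z_i\|\le r$. Also $h_i(u)$ is a contraction applied to $u^\top z_i$, because $\ell(\,\cdot\,;y_i)$ is $L$-Lipschitz and $2Bu^\top x_i=(2BR_2/r)\,u^\top z_i$. Lemma~\ref{lemma:ind} with $v=0$, together with $\cosh r\le e^{r^2/2}$, gives
\[
\E\,e^{\sup S_n}\le2e^{nr^2/2}=\alpha\,e^{nr^2}.
\]
By Markov's inequality, $\sup S_n\le nr^2$ with probability at least $1-\alpha$. On this event, evaluate $S_n$ at $u=(\hat\theta-\theta^*)/(2B)\in U$. The regularizer cancels in $J-\mathcal L$, so
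\[
\frac{nr}{4BLR_2}\Big(J(\hat\theta)-J(\theta^*)+\mathcal L(\theta^*;D)-\mathcal L(\hat\theta;D)\Big)=S_n(u)\le nr^2 .
\]
As $\mathcal L(\hat\theta;D)\le\mathcal L(\theta^*;D)$, we get $J(\hat\theta)-J(\theta^*)\le4BLR_2\,r$. Adding Eq.~\eqref{eq:noise} and using $4\sqrt2\le6$ proves Eq.~\eqref{eq:main}.
\end{proof}

In the usual range of parameters, the constant $C$ is bounded in terms of $B$ and $\alpha$ alone. Suppose that $\epsilon\le1$ and that $F(\{j\})\ge1$ for some $j$. Then $\kappa\ge1$. Moreover $|P|(F)$ contains the $j$-th basis vector and its negative, so $G\ge\E|g_j|=\sqrt{2/\pi}$. Hence $C\le2+8B\sqrt{\log(2/\alpha)}$. This applies to $F(A)=|A|$, which gives the $L_1$ norm and $G=p\sqrt{2/\pi}$. It also applies to $F(A)=\min\{|A|,1\}$, which gives the $L_\infty$ norm and $G\le\sqrt{2\log(2p)}$.

\section{Conclusion and future work}
We have derived the utility guarantee of~\cite{KD19} from the triangle inequality, one induction and Markov's inequality. The proof applies without change to any norm, with $G$ the Gaussian width of its dual unit ball.

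Theorem~\ref{thm:main}, like the original statement, concerns utility only. The noise level in Eq.~\eqref{eq:alg} is inherited from the strongly convex setting, and the appendix shows that it does not by itself ensure privacy when the regularizer is a norm. A natural next step is to determine the losses for which it does.

\begin{thebibliography}{99}

\bibitem{Arora22}
R.~Arora, R.~Bassily, C.~Guzm\'an, M.~Menart, and E.~Ullah.
\newblock Differentially private generalized linear models revisited.
\newblock {\em arXiv:2205.03014}, 2022.

\bibitem{Bach2010}
F.~Bach.
\newblock Structured sparsity-inducing norms through submodular functions.
\newblock In {\em Proc. NIPS}, 2010.

\bibitem{BM02}
P.~L. Bartlett and S.~Mendelson.
\newblock Rademacher and Gaussian complexities: Risk bounds and structural results.
\newblock {\em JMLR}, 2002.

\bibitem{chaudhuri2011}
K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate.
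\newblock Differentially private empirical risk minimization.
\newblock {\em JMLR}, 2011.

\bibitem{Dwork2014}
C.~Dwork and A.~Roth.
\newblock {\em The Algorithmic Foundations of Differential Privacy}.
\newblock Now, 2014.

\bibitem{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
\newblock Size-independent sample complexity of neural networks.
\newblock In {\em Proc. COLT}, 2018. arXiv:1712.06541.

\bibitem{jain14}
P.~Jain and A.~Thakurta.
\newblock (Near) dimension independent risk bounds for differentially private learning.
\newblock In {\em Proc. ICML}, 2014.

\bibitem{KD19}
K.~S. Sesh Kumar and M.~P. Deisenroth.
\newblock Differentially private empirical risk minimization with sparsity-inducing norms.
\newblock {\em arXiv:1905.04873}, 2019.

\bibitem{Alloc26}
Learning robust allocations from incomplete payoff matrices.
\newblock {\em arXiv:2612.25824}, 2026.

\bibitem{LT91}
M.~Ledoux and M.~Talagrand.
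\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem{Lowy21}
A.~Lowy and M.~Razaviyayn.
\newblock Output perturbation for differentially private convex optimization: Faster and more general.
\newblock {\em arXiv:2102.04704}, 2021.

\bibitem{McD89}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics}, 1989.

\bibitem{Pinelis94}
I.~Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Annals of Probability}, 1994.

\bibitem{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock {\em Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\bibitem{Shalev09}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
\newblock Stochastic convex optimization.
\newblock In {\em Proc. COLT}, 2009.

\end{thebibliography}

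\appendix

\section*{A one-dimensional example}
This example clarifies the scope of Theorem~\ref{thm:main} and is not used in its proof. Take $p=1$, $x=1$, $y=\pm B$ with equal probabilities, and $l(\theta;d)=|\theta-y|$, so that $L=R_2=1$. For every admissible $F$, the regularization term equals $\tau|\theta|$ with $\tau=\sqrt{\pi/(2n)}$. Put $m=\frac1{nB}\sum_iy_i$. On $[-B,B]$,
\[
J(\theta)=B+\tau|\theta|,\qquad \mathcal L(\theta;D)=B-m\theta+\tau|\theta|,
\]
and both functions increase as $\theta$ moves away from this interval. Thus $\theta^*=0$, while $\hat\theta=0$ if $|m|<\tau$ and $\hat\theta=B\,\mathrm{sign}(m)$ if $|m|>\tau$.

{\em The implied constant must depend on $B$.} By the central limit theorem, $\mathbb P[|m|>\tau]$ tends to $\mathbb P[|g|>\sqrt{\pi/2}]\approx0.21$. On this event, convexity of $J$ gives
\[
\E_bJ(\theta^{priv})-J(\theta^*)\ge J(\hat\theta)-J(0)=\tau B .
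\]
So for $\alpha\le1/5$ and large $n$, any valid constant in Eq.~\eqref{eq:bigO} is at least $\sqrt{\pi/2}\,B/(G\kappa)$.

{\em The noise level does not ensure privacy.} The possible values of $m$ are rationals spaced $2/n$ apart. The number $\tau$ is irrational, and $1/n<\tau<1$ for $n\ge2$. Hence there are two data sets, differing in one point, with $\hat\theta=B$ and $\hat\theta=0$ respectively. As $n\to\infty$ we have $\sigma\to0$, so the probabilities of the event $\theta^{priv}>B/2$ tend to $1$ and $0$. For fixed $\epsilon$ and $\delta<1$, this rules out $(\epsilon,\delta)$-differential privacy once $n$ is large.

\end{document}
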